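\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{The Instrument in the Table: Exact Inference under\\ Measurement Error with Clustered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cluster averaging removes the bias caused by mismeasured regressors when almost all clusters are large and the measurement errors are not strongly dependent. We show that a different use of averages needs neither condition. Place four observations, or four cluster averages, in the cells of a two-by-two table. Suppose that the true regressors, the measurement errors and the equation errors are mutually independent, and that each kind of error is exchangeable within the table. Then the interaction contrast of the residuals is symmetric given the row sums of the regressors and the column sums of the outcome. This turns the errors-in-variables model into a linear instrumental variables model. It gives confidence sets with exact finite-sample coverage, without external instruments or moment conditions. For i.i.d.\ cells the sets shrink at the parametric rate, under a condition which for one regressor says only that the slope is nonzero and the regressor is not normal. We also let every cluster have its own distributions, assuming bounded variances and $N_g\geq 8$ conditionally i.i.d.\ units in cluster $g$. For one regressor whose measure of non-normality is bounded below by a small $\lambda$, the minimax error is then of order $\{\sum_g\min(\lambda N_g,\lambda^2N_g^2)\}^{-1/2}$, truncated at one. In this problem a dominant cluster is an advantage.
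\end{abstract}

\section{Introduction}\label{sec:intro}

Least squares is inconsistent when a regressor is measured with error. The usual remedy is an instrumental variable (IV), and credible instruments are scarce. Wald (1940) proposed to group the observations and fit a line to the group means. The groups must be unrelated to the errors, and Neyman and Scott (1951) showed that groups formed from the observed regressor generally do not work.

Clustered data come with groups of their own. Dey, Basak and Das (2024) study least squares on cluster averages as a protection against dominant clusters, and they observe that it can also replace an instrument. Their Result 4.3 establishes consistency when all but $o(G)$ of the $G$ clusters grow and the measurement errors are weakly or semi-strongly dependent. Under strong dependence, as when one interviewer records a whole cluster, they find both this estimator and pooled ordinary least squares (POLS) inconsistent. They give no test under measurement error. This leaves open whether valid and informative inference without instruments is possible for all cluster sizes and all strengths of dependence.

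The question is delicate even for independent observations. Reiers\o l (1950) proved that a nonzero slope is identified when the errors are independent of a non-normal true regressor. Neyman (1951) and Wolfowitz (1952) constructed consistent estimators, and Spiegelman (1979) and Bickel and Ritov (1987) obtained the parametric rate with normal errors. Ben-Moshe (2021) studies identification with several regressors. Applied work mostly uses the higher-moment estimators that go back to Geary (1942); see Lewbel (1997), Erickson and Whited (2002), and Boot and Juodis (2023). Inference with these methods is asymptotic, and the standard approximations require the regressor to stay away from normality.

The classical finite-sample procedures draw their power from additional information. This may be a valid grouping (Wald 1940), the order of the true regressors (Theil 1950), the ratio of the error variances (Creasy 1956), or an instrument (Anderson and Rubin 1949). Concentration inequalities give conservative sets without such information. We know of no earlier test whose size is exactly $\alpha$ at every law in Reiers\o l's model and which is consistent whenever his non-normality condition holds. Recent work on very large clusters (Kojevnikov and Song 2023; Chiang, Sasaki and Wang 2023; Yomakou, Taamouti and Tsyawo 2026) starts from valid moment conditions, which measurement error destroys.

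This paper constructs such a test. Its simplest form, for one regressor, arranges four observations in a table and computes
\begin{equation}\label{eq:intro}
(x_{11}+x_{12}-x_{21}-x_{22})\,(y_{11}-y_{12}+y_{21}-y_{22})\,(e_{11}-e_{12}-e_{21}+e_{22}),\qquad e=y-bx .
\end{equation}
At the true slope this product is symmetric about zero, although both $x$ and $y$ are correlated with $e$. We obtain three results from this observation.

First, sign changes across tables give confidence sets with exact coverage (Theorem \ref{thm:exact}). The true regressors, the measurement errors and the equation errors must be mutually independent, and any two of the three must be exchangeable within tables. The third is unrestricted. No moments, symmetry or identification are needed.

Second, when the entries of the tables are i.i.d., the sets shrink at the parametric rate for all error distributions, again without moments (Theorem \ref{thm:rate}). The only further requirement is a non-normality condition that reduces to Reiers\o l's for one regressor. It is necessary for identification under all error laws if there is one regressor or the regressors have a moment generating function. With i.i.d.\ cluster averages as entries, the rate is $G^{-1/2}$ under any within-cluster dependence.

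Third, we form tables inside clusters. Each cluster may have its own common shocks and its own distributions, provided that it has at least eight units that are i.i.d.\ given the shocks, with bounded variances. We bound the error for any number of regressors and prove a matching lower bound for one regressor, for every such configuration of sizes (Theorems \ref{thm:upper} and \ref{thm:lower}). Let a small $\lambda$ bound from below the measure of non-normality defined in Section \ref{sec:hetero}. Then uniformly consistent estimation is possible if and only if $\lambda^2\sum_gN_g^2\to\infty$. The concentration of cluster sizes that harms POLS is therefore helpful here.

Several ingredients are borrowed. The expectation of \eqref{eq:intro} is Geary's third-moment equation, which Lewbel (1997) reads as a constructed instrument. Differencing a log characteristic function is the method of the Darmois--Skitovich theorem (Kagan, Linnik and Rao 1973). Sign-change tests are classical (Hoeffding 1952). Fourier and kernel instruments follow Bierens (1982) and Antoine and Lavergne (2014), and split-sample instruments follow Angrist and Krueger (1995) and Dufour and Jasiak (2001). The new element is the exact symmetry of the table.

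Our assumptions and those of Dey, Basak and Das are not nested. They need only conditional moment restrictions on the errors given the regressors, and they allow normal regressors. We use independence and some homogeneity, and we remove their restrictions on the growth of the clusters and the strength of dependence.

Section \ref{sec:model} sets out the model. Section \ref{sec:set} introduces the confidence set and derives its coverage and rate. Section \ref{sec:hetero} treats cluster-specific distributions, and Section \ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\section{The Model}\label{sec:model}

For unit $i=1,\ldots,N_g$ of cluster $g=1,\ldots,G$, we observe
\begin{equation}\label{eq:model}
Y_{gi}=X_{gi}^{*\prime}\beta+\epsilon_{gi},\qquad X_{gi}=X^*_{gi}+\gamma_{gi},
\end{equation}
where $X^*_{gi}\in\R^k$ is the true regressor and $\gamma_{gi}$ is its measurement error. The errors need not be centered, so any intercept is part of $\epsilon_{gi}$. The $k$ coordinates of $\gamma_{gi}$ may be dependent, and some may be zero. We write $|\cdot|$ for the Euclidean norm.

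\begin{definition}\label{def:table}
A \emph{cell} is a set of units. Cells are disjoint and are chosen without reference to the observed $X_{gi}$ and $Y_{gi}$. The averages of $X,Y,X^*,\gamma,\epsilon$ over a cell are denoted by $x,y,x^*,u,v$, so that
\[
y=x^{*\prime}\beta+v,\qquad x=x^*+u .
\]
A \emph{table} consists of four cells labeled $11,12,21,22$, and different tables share no cell. For any cell variable $z$, its total and its row, column and interaction contrasts are
\begin{align*}
H_0z&=z_{11}+z_{12}+z_{21}+z_{22}, & H_1z&=z_{11}+z_{12}-z_{21}-z_{22},\\
H_2z&=z_{11}-z_{12}+z_{21}-z_{22}, & H_3z&=z_{11}-z_{12}-z_{21}+z_{22}.
\end{align*}
For each table and each $b\in\R^k$, put
\[
M=(H_0x,H_0y),\quad A=H_1x,\quad B=H_2y,\quad D=H_3x,\quad R(b)=H_3y-D'b .
\]
We call $W=(M,A,B)$ the \emph{margins} of the table.
\end{definition}

Knowing $W$ is the same as knowing the two row sums of $x$ and the two column sums of $y$.

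\begin{assumption}\label{as:exch}
(i) The arrays $\mathbf{x}^*$, $\mathbf{u}$ and $\mathbf{v}$, which collect $x^*$, $u$ and $v$ over all cells, are mutually independent.

(ii) For each table, at least two of the three arrays have a law that is unchanged when the rows of that table are exchanged, and also when its columns are exchanged.
\end{assumption}

Part (i) is the independence assumption of the classical errors-in-variables model. Part (ii) compares cells of the same table only, and says nothing about the third array. For instance, the true regressors may be arbitrary constants. Alternatively, the equation errors may have cluster-specific means and covariances and may be dependent across clusters.

Every assumption in this paper may be read conditionally on unobserved common shocks. The conclusions then hold conditionally on these shocks. Two designs are of particular interest.

\begin{example}[Between-cluster tables]\label{ex:between}
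Take four clusters, and average the first $N$ units of each, where $N$ is at most the smallest of the four sizes. Suppose that the three components of \eqref{eq:model} are independent. For two of them, suppose that the clusters are initial segments of i.i.d.\ copies of some process. Then Assumption \ref{as:exch} holds. The processes are arbitrary, so the dependence may be strong, semi-strong or weak. The sizes $N_g$ are unrestricted.
\end{example}

\begin{example}[Within-cluster tables]\label{ex:within}
Take four single units of one cluster. Suppose that, given the common shocks, all the $X^*_{gi}$, $\gamma_{gi}$ and $\epsilon_{gi}$ are independent, with laws that depend on $g$ but not on $i$. Then Assumption \ref{as:exch} holds conditionally. Both errors may be strongly dependent through the shocks, and $G$ may equal one.
\end{example}

\begin{remark}
``Two'' cannot be replaced by ``one'' in Assumption \ref{as:exch}(ii). For $k=1$, any data set is generated by any $b\neq0$ if one array is set to zero and the other two are suitable constants.
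\end{remark}

\section{The Proposed Confidence Set}\label{sec:set}

\subsection{Exact Coverage}

Fix tables $q=1,\ldots,Q$, called the test tables. A \emph{score} is a quantity
\[
\xi_q(b)=f_q\big(M_q,A_q,B_q,R_q(b)\big),
\]
with values in a separable Hilbert space, where $f_q$ changes sign whenever one of its last three arguments does. The function $f_q$ may depend on $b$ and on the data in cells outside the test tables.

Let $T$ be a real function of $(\xi_1,\ldots,\xi_Q)$. Write $T(b)$ for its value at the scores, and $T_\eta(b)$ for its value at $(\eta_1\xi_1(b),\ldots,\eta_Q\xi_Q(b))$, where $\eta\in\{-1,1\}^Q$. With an independent uniform variable $U$ to break ties, define
\begin{equation}\label{eq:set}
p(b)=\frac{\#\{\eta:T_\eta(b)>T(b)\}+U\,\#\{\eta:T_\eta(b)=T(b)\}}{2^Q},\qquad \CS=\{b:p(b)>\alpha\}.
\end{equation}

\begin{theorem}\label{thm:exact}
Let Assumption \ref{as:exch} hold, and let $Q\geq1$ and $0<\alpha<1$.

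(i) For every $\eta$, the vector $(\eta_q\xi_q(\beta))_{q\le Q}$ has the same law as $(\xi_q(\beta))_{q\le Q}$.

(ii) For every choice of the scores and of $T$, $\ \PP(\beta\in\CS)=1-\alpha$.

(iii) If Assumption \ref{as:exch}(ii) holds for $\mathbf u$ and $\mathbf v$ in table $q$, then $R_q(\beta)$ is symmetric about zero given the margins of all tables.
\end{theorem}

The proof of Theorem \ref{thm:exact} is given in the Appendix. Exchanging the columns of $u$ is invisible in the row sums of $x$. Exchanging the rows of $v$ is invisible in the column sums of $y$. Doing both reverses the interaction contrast of $v-u'\beta$.

Part (iii) says that every function of the margins is a valid instrument in the linear equation
\[
H_3y=D'\beta+R(\beta),
\]
and that the error of this equation is conditionally symmetric even when $u$ and $v$ are skewed. For $k=1$, the score $\operatorname{sign}\{A_qB_qR_q(b)\}$ gives a binomial test based on \eqref{eq:intro}. Setting $U=1$ in \eqref{eq:set} gives a nonrandomized set with coverage at least $1-\alpha$, and all the upper bounds below apply to it as well.

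\subsection{Asymptotic Results and Identification}

We now ask when the margins are relevant instruments. Let $\phi$ be the characteristic function of $x^*$. Let $\psi=\log\phi$ be its continuous logarithm on a ball around the origin on which $\phi$ has no zero. Write $\delta_hf(s)=f(s+h)-f(s-h)$.

\begin{assumption}\label{as:id}
There is no $d\neq0$ for which $\delta_a\delta_{r\beta}\delta_{cd}\,\psi(s)=0$ for all sufficiently small $s,a\in\R^k$ and $r,c\in\R$.
\end{assumption}

If $x^*$ has a finite variance, this says that $\beta'\nabla^2\psi(s)d$ is not constant near the origin for any $d\neq 0$. The next lemma gives more familiar forms. Constants count as normal variables.

\begin{lemma}\label{lem:id}
For $k=1$, Assumption \ref{as:id} holds if and only if $\beta\neq0$ and $x^*$ is not normal. For general $k$, each of the following is sufficient:

(a) the coordinates of $x^*$ are independent and non-normal, and no coordinate of $\beta$ is zero;

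(b) $\dot x=x^*-\E x^*$ has third moments and $\E[(\dot x'\beta)\,\dot x\dot x']$ is nonsingular.
\end{lemma}

To detect every departure from normality, we use a continuum of instruments. For $\omega=(s,t,a,r)\in\R^k\times\R\times\R^k\times\R$, let
\[
\zeta(\omega)=\exp\{\ii(s'H_0x+tH_0y)\}\,\sin(a'A)\,\sin(rB).
\]
Let $\mu$ denote the standard normal measure in the relevant dimension. We regard the complex space $L^2(\mu)$ as a real Hilbert space, with $\langle f,g\rangle=\operatorname{Re}\int f\bar g\,d\mu$. Then $\|\zeta\|\le1$, and for two tables
\[
\langle\zeta_p,\zeta_q\rangle=K(W_p,W_q):=e^{-|M_p-M_q|^2/2}\,\kappa(A_p,A_q)\,\kappa(B_p,B_q),
\]
where $\kappa(z,\tilde z)=\tfrac12\big(e^{-|z-\tilde z|^2/2}-e^{-|z+\tilde z|^2/2}\big)$.

Put $\tilde R_q(b)=R_q(b)/\sqrt{1+|b|^2}$. As the score we take the function $(\omega,c)\mapsto\zeta_q(\omega)\sin\{c\tilde R_q(b)\}$, and as the statistic
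\begin{equation}\label{eq:omni}
T(b)=\Big\|\sum_{q}\xi_q(b)\Big\|^2=\sum_{p,q}K(W_p,W_q)\,\kappa\big(\tilde R_p(b),\tilde R_q(b)\big).
\end{equation}

\begin{theorem}\label{thm:rate}
Suppose that the cells are i.i.d., with a law that does not depend on $Q$, and that $x^*$, $u$ and $v$ are independent. Let $\CS$ be based on \eqref{eq:omni}.

(i) Under Assumption \ref{as:id}, whatever the laws of $u$ and $v$,
\[
\sup_{b\in\CS}|b-\beta|=O_P(Q^{-1/2})\quad\text{as }Q\to\infty .
\]
Any estimator satisfying $T(\hat\beta)\le\inf_bT(b)+Q$ has the same rate.

(ii) Suppose that Assumption \ref{as:id} fails, and that either $k=1$ or $x^*$ has a finite moment generating function near the origin. Then there are laws of $u$ and $v$ for which the law of $(x,y)$ is also generated by a model of the same form with a slope $b\neq\beta$.
\end{theorem}

The proof of Theorem \ref{thm:rate} is given in the Appendix. A supremum over an empty set is taken to be zero. Part (i) assumes no moments. Within the scope of part (ii), the margins therefore recover $\beta$ for exactly those regressor distributions that identify it under all error laws.

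\begin{corollary}\label{cor:between}
In Example \ref{ex:between}, suppose that the clusters are initial segments of i.i.d.\ processes for all three components. Use a fixed $N\le\min_gN_g$ and $Q=\lfloor G/4\rfloor$. If the average of $N$ true regressors satisfies Assumption \ref{as:id}, then $\CS$ has exact coverage and $\sup_{b\in\CS}|b-\beta|=O_P(G^{-1/2})$.
\end{corollary}

This covers bounded clusters, dominant clusters and strongly dependent measurement errors. If $x^*$ is normal, the set keeps its coverage but need not be informative. The possibility of an unbounded set is a general feature of valid inference in such models (Gleser and Hwang 1987).

\section{Results under Cluster-Specific Distributions}\label{sec:hetero}

Corollary \ref{cor:between} treats a dominant cluster as a single cell. Within-cluster tables use nearly all of its units. However, if the distributions vary across clusters, a common instrument can lose its power: positive skewness in one cluster may cancel negative skewness in another. We therefore estimate the instrument separately in each homogeneous block of cells.

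\begin{assumption}\label{as:block}
The cells are divided into blocks $j=1,\ldots,J$, with $n_j\geq8$ cells in block $j$. The variables $x^*,u,v$ of all cells are mutually independent, and their laws depend on the cell only through its block. In every block, $\E|x-\E x|^2\le\sigma^2$ and $\operatorname{Var}(v-u'\beta)\le\sigma^2$.
\end{assumption}

In Example \ref{ex:within}, the blocks are the clusters and $n_j$ is the cluster size. In Example \ref{ex:between}, a block can be a group of clusters of similar size, so that larger clusters are averaged over more units. The means within a block are unrestricted.

\subsection{The Proposed Estimator}

Let $m_j=\lfloor n_j/8\rfloor$. In block $j$, form a set $\mathcal A_j$ of $m_j$ training tables and a set $\mathcal B_j$ of $m_j$ test tables. Choose $\lambda\in(0,1]$, and put $w_j=1/(1+\lambda m_j)$. For $q\in\mathcal B_j$, define the instrument and the score by
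\[
z_q=w_j\sum_{p\in\mathcal A_j}K(W_p,W_q)D_p,\qquad \xi_q(b)=z_qR_q(b).
\]
With sums taken over all test tables, the statistic and the estimator are
\begin{equation}\label{eq:lin}
T(b)=\Big(\sum_q\xi_q(b)\Big)'\Big(\sum_q\xi_q(b)\xi_q(b)'\Big)^{+}\Big(\sum_q\xi_q(b)\Big),\qquad
\hat\beta=\Big(\sum_qz_qD_q'\Big)^{-1}\sum_qz_q\,(H_3y)_q .
\end{equation}
Here $+$ denotes the Moore--Penrose inverse, and $\hat\beta=0$ if the last matrix is singular.

The strength of the instruments in block $j$ is the positive semidefinite matrix
\[
S_j=\E\big[K(W_p,W_q)D_pD_q'\big],
\]
where $p$ and $q$ are two different tables of the block. It does not depend on the block means. It measures non-normality in the following sense.

\begin{lemma}\label{lem:strength}
Under Assumption \ref{as:block}, there is a ball $\UU_0$ around the origin, depending only on $\sigma$ and an upper bound on $|\beta|$, such that for all $d\in\R^k$,
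\begin{equation}\label{eq:strength}
d'S_jd\ \geq\ \frac14\int_{\UU_0}\big|\delta_a\delta_{r\beta}\,\partial_d\psi_j(s+t\beta)\big|^2\,d\mu(\omega).
\end{equation}
Here $\psi_j$ is the function $\psi$ of block $j$, and $\partial_d$ is the derivative in the direction $d$. If the block satisfies Assumption \ref{as:id}, the right side is positive for every $d\neq0$.
\end{lemma}

The right side of \eqref{eq:strength} does not involve the error laws. Define the effective sample size
\[
\NN(\lambda)=\sum_{j=1}^J\min\big(\lambda n_j,\ \lambda^2n_j^2\big).
\]
For a set $\CS$, let $\ell(\CS)=\min\{1,\sup_{b\in\CS}|b-\beta|\}$. For an estimator, let $\ell(\hat\beta)=\min\{1,|\hat\beta-\beta|\}$.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:block}, the set $\CS$ based on \eqref{eq:lin} has coverage $1-\alpha$. Suppose also that $\sum_jw_jm_j^2(S_j-\lambda_*I_k)\succeq0$ for some $0<\lambda_*\le\lambda$, as is the case when $S_j\succeq\lambda_*I_k$ for all $j$. Then
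\[
\E\,\ell(\CS)+\E\,\ell(\hat\beta)\ \le\ C\,\frac{\lambda}{\lambda_*}\,\NN(\lambda)^{-1/2},
\]
where $C$ depends only on $k$, $\sigma$ and $\alpha$.
\end{theorem}

The proof of Theorem \ref{thm:upper} is given in the Appendix. The choice of $\lambda$ affects precision but not coverage. Since $\NN(1)=\sum_jn_j$, the choice $\lambda=1$ gives the parametric rate in the total number of cells for every fixed $\lambda_*>0$, which need not be known.

\begin{example}\label{ex:interviewer}
Let $k=1$, $\beta\neq0$, $N_g\geq8$, and
\[
X^*_{gi}=\nu_{1g}+e^*_{gi},\qquad \gamma_{gi}=\nu_{2g}+u_{gi},\qquad \epsilon_{gi}=\nu_{3g}+v_{gi}.
\]
The cluster effects $\nu_{1g},\nu_{2g},\nu_{3g}$ are arbitrary, and may be correlated with one another and across clusters. Given these effects, all remaining terms are independent. The $e^*_{gi}$ have a common non-normal law with finite variance, while $u_{gi}$ and $v_{gi}$ have cluster-specific laws with bounded variances. In general, the pooled, between and within estimators are all inconsistent here. By Lemmas \ref{lem:id} and \ref{lem:strength} and Theorem \ref{thm:upper}, the proposed estimator and set with $\lambda=1$ have error $O_P\{(\sum_gN_g)^{-1/2}\}$, for any $G\geq1$ and any imbalance of the sizes.
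\end{example}

This does not conflict with the impossibility theorem of Kojevnikov and Song (2023) for a single cluster. Their parameter is a mean, which is confounded with the common shock.

\subsection{The Optimal Rate}

Let $k=1$ and fix $\sigma\geq4$. For given block sizes, let $\mathcal P(\lambda)$ be the class of models that satisfy Assumption \ref{as:block} and have $S_j\geq\lambda$ for every $j$.

\begin{theorem}\label{thm:lower}
There are an absolute constant $\lambda_0\in(0,1]$ and a constant $c_\alpha>0$, depending only on $\alpha$, such that the following holds for all $0<\lambda\le\lambda_0$, all $J\geq 1$ and all $n_1,\ldots,n_J\geq8$. Every estimator $\tilde\beta$ computed from the cells satisfies
\[
\sup_{\mathcal P(\lambda)}\E\,\ell(\tilde\beta)\ \geq\ c_\alpha\min\{1,\NN(\lambda)^{-1/2}\}.
\]
The same bound holds for every confidence set computed from the cells that has coverage at least $1-\alpha$ over $\mathcal P(\lambda)$.
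\end{theorem}

The proof of Theorem \ref{thm:lower} is given in the Appendix. In the within-cluster design the cells are the complete data, so the bound applies to every procedure.

\begin{corollary}\label{cor:minimax}
In the within-cluster design, with $k=1$, all $N_g\geq8$ and $\lambda\le\lambda_0$, the minimax risk over $\mathcal P(\lambda)$ is of exact order
\[
\min\Big\{1,\ \Big(\sum_{g=1}^G\min(\lambda N_g,\lambda^2N_g^2)\Big)^{-1/2}\Big\},
\]
both for estimators and for confidence sets. It tends to zero if and only if $\lambda^2\sum_gN_g^2\to\infty$.
\end{corollary}

Thus exact coverage at all laws, including unidentified ones, costs at most a constant factor in the minimax risk. The corollary also shows the role of a dominant cluster. With $n$ units in clusters of bounded size, consistency requires $\lambda\sqrt n\to\infty$. If one cluster holds half of the units, $\lambda n\to\infty$ is enough, because a large cluster reveals its own best instrument. For equal sizes the threshold has the form familiar from many weak instruments (Chao and Swanson 2005; Mikusheva and Sun 2022).

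\section{Conclusion}\label{sec:conclusion}

When the three latent components are independent and the errors are exchangeable within tables, the errors-in-variables model supplies its own instruments. They are the row sums of the regressors and the column sums of the outcome. They give exact confidence sets with no condition on the strength of within-cluster dependence. For i.i.d.\ cells with one non-normal regressor and a nonzero slope, the sets shrink at the parametric rate without any moment condition. With cluster-specific laws they attain the minimax rate of Corollary \ref{cor:minimax}.

Two questions remain open. Our optimality results concern rates, and disjoint tables will generally lose a constant factor against efficient asymptotic methods. We have also not covered the case in which both errors have cluster-specific laws and non-exchangeable dependence.

\section*{Appendix}
\setcounter{lemma}{0}
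\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theresult}{A.\arabic{result}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Theorem \ref{thm:exact}}

In any table,
\[
A=H_1x^*+H_1u,\qquad B=(H_2x^*)'\beta+H_2v,\qquad R(\beta)=H_3v-(H_3u)'\beta .
\]
Exchanging the rows of a variable reverses its contrasts $H_1$ and $H_3$. Exchanging its columns reverses $H_2$ and $H_3$. Doing both reverses $H_1$ and $H_2$. In each case the remaining contrast and the total are unchanged. Consider the following three operations on the latent variables of table $q$, in which each entry says what is exchanged.
\begin{center}
\begin{tabular}{cccc}
\hline
$x^*$ & $u$ & $v$ & image of $(M,A,B,R(\beta))$\\
\hline
nothing & columns & rows & $(M,A,B,-R(\beta))$\\
rows & both & nothing & $(M,-A,B,R(\beta))$\\
columns & nothing & both & $(M,A,-B,R(\beta))$\\
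\hline
\end{tabular}
\end{center}
By Assumption \ref{as:exch}, at least one of these operations preserves the joint law of $(\mathbf x^*,\mathbf u,\mathbf v)$. It changes no cell outside table $q$. Hence it reverses $\xi_q(\beta)$ and fixes all other scores. Composing such operations proves (i), and the first operation proves (iii).

For (ii), let $\eta$ be uniform on $\{-1,1\}^Q$ and independent of everything else. By (i), $p(\beta)$ has the same law as the $p$-value computed from $(\eta_q\xi_q(\beta))_q$. This replacement only permutes the $2^Q$ reference values in \eqref{eq:set}. Given the scores, the new $p$-value is thus the randomized rank of a uniformly chosen member of a fixed list. It is uniform on $(0,1)$. \hfill$\square$

\medskip
We shall use the following consequence of Markov's inequality. For a nonnegative statistic and any value of $U$,
\begin{equation}\label{eq:markov}
b\in\CS\quad\Longrightarrow\quad T(b)\le\alpha^{-1}\,2^{-Q}\sum_\eta T_\eta(b).
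\end{equation}

\noindent\textbf{Proof of Lemma \ref{lem:id}}

Let $k=1$. The assumption clearly fails if $\beta=0$ or if $\psi$ is quadratic. Conversely, suppose that it fails and $\beta\neq0$. Then all third differences of the continuous function $\psi$ vanish near zero, so $\psi$ is a polynomial of degree at most two there. Hence $x^*$ has all moments, and they are those of a normal law. A normal law is determined by its moments.

Under (a), $\psi(s)$ is a sum of functions of single coordinates. Given $d\neq0$, choose $l$ with $d_l\neq0$, and take $a$ along the $l$th axis. This reduces the claim to the case $k=1$. Under (b), vanishing of the differences would give $\nabla\partial_\beta\partial_d\psi(0)=0$. This is the equation $\E[(\dot x'\beta)\dot x\dot x']\,d=0$. \hfill$\square$

\begin{lemma}\label{lem:fourier}
Let the four cells of a table be i.i.d., with $x^*,u,v$ independent, and let $\Phi$ be the characteristic function of $(x,y)$. Put
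\[
\Pi_\pm=\prod_{\eta\in\{-1,1\}^3:\ \eta_1\eta_2\eta_3=\pm1}\Phi\big(s+\eta_1a-\eta_3cb,\ t+\eta_2r+\eta_3c\big).
\]
If the eight points $s+t\beta\pm a\pm r\beta\pm c(\beta-b)$ lie in the domain of $\psi$, then
\begin{equation}\label{eq:fourier}
\E\big[\zeta(\omega)\sin\{cR(b)\}\big]=\frac{\ii}{2}\,\Pi_-\Big(\exp\big\{\delta_a\delta_{r\beta}\delta_{c(\beta-b)}\psi(s+t\beta)\big\}-1\Big).
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:fourier}}

Use the identity $\prod_{l=1}^3\sin\theta_l=\frac{\ii}{8}\sum_\eta\eta_1\eta_2\eta_3\exp(\ii\sum_l\eta_l\theta_l)$. The four cells enter $(H_1,H_2,H_3)$ with the four sign vectors whose product is $+1$. Multiplying these vectors by $\eta$ gives the four vectors whose product is $\eta_1\eta_2\eta_3$. Since the cells are i.i.d., the left side of \eqref{eq:fourier} equals $\frac{\ii}{2}(\Pi_+-\Pi_-)$.

Now $\Phi(s,t)=\phi(s+t\beta)\phi_u(s)\phi_v(t)$, where $\phi_u$ and $\phi_v$ are the characteristic functions of the errors. The argument of $\phi_u$ depends on $\eta$ only through $(\eta_1,\eta_3)$, and that of $\phi_v$ only through $(\eta_2,\eta_3)$. In either product each of these pairs runs once through $\{-1,1\}^2$. The error factors of $\Pi_+$ and $\Pi_-$ therefore agree. The argument of $\phi$ is $s+t\beta+\eta_1a+\eta_2r\beta+\eta_3c(\beta-b)$. Thus $\Pi_+$ equals $\Pi_-$ times the exponential in \eqref{eq:fourier}. \hfill$\square$

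\medskip
The next result is known. A uniformly bounded class of functions is \emph{Euclidean} if its $L^2(\nu)$ covering numbers at radius $\varepsilon$ are bounded by a polynomial in $1/\varepsilon$, uniformly over probability measures $\nu$. Sums and products of such classes are again Euclidean.

\begin{result}\label{res:U}
(a) (Nolan and Pollard 1987, Lemma 22.) If $g$ has bounded variation on $\R$, the class of functions $z\mapsto g(\theta'z)$, indexed by a finite-dimensional $\theta$, is Euclidean.

(b) (Sherman 1994, Lemma 6 and Corollary 4.) Let $Z_1,Z_2,\ldots$ be i.i.d., and let $h$ range over a uniformly bounded Euclidean class of symmetric kernels. Put $\bar h(z,\tilde z)=h(z,\tilde z)-\E h(z,Z_1)-\E h(Z_1,\tilde z)+\E h(Z_1,Z_2)$. Then $\sup_h|\sum_{p\neq q\le Q}\bar h(Z_p,Z_q)|=O_P(Q)$.
\end{result}

\noindent\textbf{Proof of Theorem \ref{thm:rate}}

(i) Put $d(b)=(\beta-b)/\sqrt{1+|b|^2}$, so that $|d(b)|\le1+|\beta|$. Let
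\[
F_d(\omega,c)=\delta_a\delta_{r\beta}\delta_{cd}\,\psi(s+t\beta).
\]
The proof has three steps.

\textbf{Step 1:} We bound the mean of the score from below in terms of $F_{d(b)}$. Apply Lemma \ref{lem:fourier} with $c/\sqrt{1+|b|^2}$ in place of $c$. All arguments of $\Phi$ and $\psi$ tend to zero with $(\omega,c)$, uniformly in $b$. Hence there is a ball $\UU$ centered at the origin on which $|\Pi_-|\geq1/2$ for all $b$, and on which $F_d$ is defined and satisfies $|F_d|\le1$ for all $|d|\le1+|\beta|$. For complex $|z|\le1$ we have $|e^z-1|\geq|z|/4$. The density of $\mu$ is bounded below on $\UU$. Therefore, for some $c_1>0$ and all $b$,
\begin{equation}\label{eq:step1}
\|\E\xi_1(b)\|\geq c_1\|F_{d(b)}\|_{\UU},
\end{equation}
where $\|\cdot\|_{\UU}$ is the $L^2$ norm for Lebesgue measure on $\UU$.

\textbf{Step 2:} We show that $\|F_d\|_{\UU}$ is at least a constant times $|d|$. By Assumption \ref{as:id}, continuity and compactness,
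\[
c_2=\min\big\{\|F_e\|_{\UU/2}:\ 1/2\le|e|\le1+|\beta|\big\}>0 .
\]
For $0<|d|\le1$, let $l=\lfloor1/|d|\rfloor$, so that $1/2\le|ld|\le1$. Telescoping gives
\[
F_{ld}(s,t,a,r,c)=\sum_{p=1}^lF_d\big(s+(2p-l-1)cd,\ t,a,r,c\big).
\]
Each change of variables on the right is a shear. It preserves Lebesgue measure, and it maps $\UU/2$ into $\UU$ because $|(2p-l-1)d|\le1$. Thus $c_2\le l\|F_d\|_{\UU}\le\|F_d\|_{\UU}/|d|$. For $1<|d|\le1+|\beta|$, we have $\|F_d\|_{\UU}\geq c_2$ directly. With \eqref{eq:step1}, this gives a constant $c_3>0$ such that
\begin{equation}\label{eq:step2}
\|\E\xi_1(b)\|\geq c_3|d(b)|\quad\text{for all }b\in\R^k .
\end{equation}

\textbf{Step 3:} We control the fluctuations uniformly in $b$. Let $h_b$ be the kernel
\[
\langle\xi_p(b),\xi_q(b)\rangle=K(W_p,W_q)\,\kappa\big(\tilde R_p(b),\tilde R_q(b)\big).
\]
The first factor is a fixed bounded function. The second is half the difference of two functions of the form $e^{-z^2/2}$, where $z$ is a linear combination of the data of the two tables. By Result \ref{res:U}(a), the class $\{h_b\}$ is Euclidean. Its projection $\bar h_b$ is the inner product of the centered scores. Since $\|\xi_q(b)\|\le1$, Result \ref{res:U}(b) gives
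\[
\sup_b\Big\|\sum_q\{\xi_q(b)-\E\xi_q(b)\}\Big\|^2\le4Q+O_P(Q).
\]
Combining this with \eqref{eq:step2}, we obtain $c_3Q|d(b)|\le\sqrt{T(b)}+O_P(\sqrt Q)$, uniformly in $b$.

The average of $T_\eta(b)$ over $\eta$ is $\sum_q\|\xi_q(b)\|^2\le Q$. By \eqref{eq:markov}, $T(b)\le Q/\alpha$ on $\CS$. Also $T(\hat\beta)\le T(\beta)+Q=O_P(Q)$, because $\E T(\beta)\le Q$ by Theorem \ref{thm:exact}(i). Hence $|d(b)|=O_P(Q^{-1/2})$, uniformly over $\CS\cup\{\hat\beta\}$. Finally, $|b-\beta|\le|d(b)|(1+|\beta|+|b-\beta|)$. So $|d(b)|\le1/2$ implies $|b-\beta|\le2(1+|\beta|)|d(b)|$, which proves (i).

\smallskip
(ii) If $\beta=0$, then $x$ and $y$ are independent, and any slope fits with a true regressor equal to zero. Let $\beta\neq0$. Then $\phi$ is real analytic on $\R^k$; for $k=1$ this follows from Lemma \ref{lem:id}. Since Assumption \ref{as:id} fails, there is $d\neq0$ with $\partial_\beta\partial_d\psi=-\varrho$ near the origin, where $\varrho=\operatorname{Cov}(x^{*\prime}\beta,x^{*\prime}d)$.

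If $d$ is parallel to $\beta$, take $d=\beta$, so that $\varrho\geq0$. Then
\[
\phi(s+t\beta)\,\phi(s)=\phi(s+t\beta/2)^2\,e^{-\varrho t^2/4}
\]
near the origin, and hence everywhere by analyticity. The left side is $\Phi$ when $u$ has the law of $x^*$ and $v=0$. The right side is $\Phi$ for the slope $\beta/2$, a true regressor with characteristic function $\phi^2$, no measurement error, and a normal equation error.

Otherwise, choose the sign of $d$ so that $\varrho\geq0$. Write $s=s_1\beta+s_2d+s_3$, with $s_3$ orthogonal to $\beta$ and $d$, and write $\phi[s_1,s_2,s_3]$ for $\phi(s)$. Integration and analyticity give, for all $s$,
\[
\phi[s_1,s_2,s_3]\,\phi[0,0,s_3]=\phi[s_1,0,s_3]\,\phi[0,s_2,s_3]\,e^{-\varrho s_1s_2}.
\]
Each of the four factors involving $\phi$ is a characteristic function of $s$. Take $\phi_u(s)=\phi[0,0,s_3]e^{-L|s|^2/2}$ and $\phi_v(t)=e^{-Lt^2/2}$. Put $b=\beta+d$ and $\tilde\phi(s)=\phi[s_1,0,s_3]e^{-\varrho s_2^2/2}$. Then
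\[
\Phi(s,t)=\tilde\phi(s+tb)\cdot\Big\{\phi[0,s_2,s_3]\,e^{-\varrho s_1s_2+\varrho s_2^2/2-L|s|^2/2}\Big\}\cdot e^{-(L-\varrho)t^2/2}.
\]
For large $L$, the function $\tilde\phi$ and the last two factors are characteristic functions. This is a model with slope $b$. \hfill$\square$

\medskip
Corollary \ref{cor:between} follows by applying Theorems \ref{thm:exact} and \ref{thm:rate} to the cluster averages.

\medskip
For $f,g\in L^2(\mu)^k$, let $[f,g]$ be the $k\times k$ matrix with entries $\langle f_l,g_{l'}\rangle$. Its Frobenius norm satisfies $\|[f,g]\|_F\le\|f\|\,\|g\|$. In block $j$, let $\pi_j=\E[D\zeta]\in L^2(\mu)^k$. By independence of the tables, $S_j=[\pi_j,\pi_j]$.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:strength}}

By independence, each of $x^*,u,v$ has total variance at most $\sigma^2$. The modulus of each characteristic function at a point $z$ is therefore at least $1-\sigma^2|z|^2/2$. Let $\Pi_0$ be the value of $\Pi_-$ at $c=0$. There is a ball $\UU_0$, depending only on $\sigma$ and the bound on $|\beta|$, on which $|\Pi_0|\geq1/2$ and \eqref{eq:fourier} applies for small $c$. Differentiating at $c=0$ with $b=\beta-d$ gives
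\[
\E[\zeta(\omega)R(\beta-d)]=\ii\,\Pi_0\,\delta_a\delta_{r\beta}\,\partial_d\psi_j(s+t\beta).
\]
This vanishes at $d=0$, and $R(\beta-d)=R(\beta)+D'd$. The left side thus equals $d'\pi_j(\omega)$. Since $d'S_jd=\|d'\pi_j\|^2$, we obtain \eqref{eq:strength}.

If the integral in \eqref{eq:strength} is zero, its continuous integrand vanishes on $\UU_0$. For small arguments, then,
\[
\delta_a\delta_{r\beta}\delta_{cd}\psi_j(s)=\int_{-c}^c\delta_a\delta_{r\beta}\partial_d\psi_j(s+\tau d)\,d\tau=0 .
\]
Under Assumption \ref{as:id}, this forces $d=0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:upper}}

Assumption \ref{as:block} implies Assumption \ref{as:exch}. The instrument $z_q$ is odd in $A_q$ and in $B_q$, and otherwise depends only on $M_q$ and the training tables. Coverage follows from Theorem \ref{thm:exact}. We prove the bound in two steps.

\textbf{Step 1:} We bound five random quantities. Put
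\[
\rho=\sum_jw_jm_j^2,\qquad S=\sum_jw_jm_j^2S_j\succeq\lambda_*\rho I_k,\qquad L=S^{-1/2}.
\]
Let $U_j=\sum_{p\in\mathcal A_j}D_p\zeta_p$ and $V_j=\sum_{q\in\mathcal B_j}D_q\zeta_q$. These are independent and have mean $m_j\pi_j$. Denote their centered versions by $\dot U_j$ and $\dot V_j$, and write $R_q=R_q(\beta)$. We have $\E|D_q|^2\le4\sigma^2$ and $\E R_q^2\le4\sigma^2$. Consequently $\E\|\dot U_j\|^2=\E\|\dot V_j\|^2\le4\sigma^2m_j$. Since $w_jm_j\le1/\lambda\le1/\lambda_*$ and $w_j\le1$,
\begin{equation}\label{eq:Lambda}
\Lambda:=\sum_jw_j^2m_j\E\|LU_j\|^2\le\sum_jw_j^2m_j\Big\{m_j^2\operatorname{tr}(LS_jL)+\frac{4\sigma^2m_j}{\lambda_*\rho}\Big\}\le\frac{k+4\sigma^2}{\lambda_*}.
\end{equation}
Define
\begin{gather*}
\Xi_1=\Big|\sum_qLz_qR_q\Big|,\qquad \Xi_2=\Big(\sum_q|Lz_q|^2R_q^2\Big)^{1/2},\qquad \Xi_3=\Big(\sum_q|Lz_q|^2|D_q|^2\Big)^{1/2},\\
\Xi_4=\Big\|\sum_jw_j[LU_j,\dot V_j]\Big\|_F,\qquad \Xi_5=\Big\|\sum_jw_jm_j[L\pi_j,\dot U_j]\Big\|_F .
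\end{gather*}
Each of these has second moment at most $4\sigma^2\Lambda$. For $\Xi_2$ and $\Xi_3$, use $|Lz_q|\le w_j\|LU_j\|$ and the independence of $U_j$ from table $q$. Theorem \ref{thm:exact}(i) gives $\E\Xi_1^2=\E\Xi_2^2$. The sums in $\Xi_4$ and $\Xi_5$ have independent centered terms, so their second moments add; for $\Xi_5$ we also use $m_j^2\|L\pi_j\|^2\le\E\|LU_j\|^2$. Thus $\Xi=\Xi_1+\cdots+\Xi_5$ satisfies $\E\Xi\le10\sigma\sqrt\Lambda$.

\textbf{Step 2:} We bound the error by $\Xi$. Note that
\[
\sum_qz_qD_q'=\sum_jw_j[U_j,V_j]=S+\sum_jw_j[U_j,\dot V_j]+\sum_jw_jm_j[\dot U_j,\pi_j].
\]
Hence, for every $d$,
\begin{equation}\label{eq:first}
d'\Big(\sum_qz_qD_q'\Big)d\ \geq\ |S^{1/2}d|^2-|S^{1/2}d|\,|d|\,(\Xi_4+\Xi_5).
\end{equation}
The average of $T_\eta(b)$ over $\eta$ is the rank of $\sum_q\xi_q(b)\xi_q(b)'$, which is at most $k$. By \eqref{eq:markov}, $T(b)\le k/\alpha$ on $\CS$. Let $b$ be any point with $T(b)\le k/\alpha$, and put $d=\beta-b$. Then $\xi_q(b)=z_q(R_q+D_q'd)$ and $|d'z_q|\le|S^{1/2}d|\,|Lz_q|$. The Cauchy--Schwarz inequality gives
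\[
\Big|\sum_qd'\xi_q(b)\Big|\le\sqrt{T(b)}\,\Big(\sum_q\{d'\xi_q(b)\}^2\Big)^{1/2}\le\sqrt{k/\alpha}\;|S^{1/2}d|\,(\Xi_2+|d|\,\Xi_3).
\]
The left side is at least the right side of \eqref{eq:first} minus $|S^{1/2}d|\,\Xi_1$. Since $|S^{1/2}d|\geq\sqrt{\lambda_*\rho}\,|d|$, it follows that
\begin{equation}\label{eq:final}
\min\{1,|d|\}\le\frac{2|d|}{1+|d|}\le\frac{2\sqrt{k/\alpha}\;\Xi}{\sqrt{\lambda_*\rho}} .
\end{equation}
This bounds $\ell(\CS)$. It also bounds $\ell(\hat\beta)$ when $\sum_qz_qD_q'$ is nonsingular, since then $T(\hat\beta)=0$. When that matrix is singular, \eqref{eq:first} at a null vector shows that the right side of \eqref{eq:final} exceeds one.

By \eqref{eq:Lambda}, the expectation of the right side of \eqref{eq:final} is at most $C/(\lambda_*\sqrt\rho)$. Finally, $m_j\geq n_j/16$ gives
\[
\lambda^2\rho=\sum_j\frac{(\lambda m_j)^2}{1+\lambda m_j}\geq\frac{\NN(\lambda)}{512},
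\]
which completes the proof. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}}

Here $C$ denotes absolute constants. The proof has three steps.

\textbf{Step 1:} We construct members of $\mathcal P(\lambda)$. For a slope $b\in[1,2]$, let $u\sim N(0,3-1/b)$ and $v\sim N(0,3-b)$. Let $x^*$ have density $1+\theta\sin x^*$ with respect to $N(0,1/b)$, where $|\theta|\le1/2$. Then $\operatorname{Var}(x)\le3$ and $\operatorname{Var}(v-bu)\le11$, and
\[
\phi(s)=e^{-s^2/(2b)}\big\{1+\ii\theta e^{-1/(2b)}\sinh(s/b)\big\}.
\]
Uniformly over bounded arguments and over $b$,
\[
\delta_a\delta_{rb}\psi'(s)=4\ii\theta\,b^{-1}e^{-1/(2b)}\sinh(a/b)\sinh(r)\cosh(s/b)+O(\theta^2).
\]
Apply \eqref{eq:strength} with $\sigma=4$. There are absolute constants $c_0\in(0,1]$ and $\theta_0\in(0,1/2]$ such that a block with this law has $S_j\geq c_0\theta^2$ whenever $|\theta|\le\theta_0$. Put $\lambda_0=c_0\theta_0^2$ and $\theta=\sqrt{\lambda/c_0}$. Give each block the parameter $\theta$ or $-\theta$, by independent fair coins. The resulting law $P_b$ of the data is a mixture of members of $\mathcal P(\lambda)$, all with slope $b$.

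\textbf{Step 2:} We bound the Fisher information of $P_b$. When the parameter is zero, $z=(x,y)$ is centered normal with variances $3$ and covariance $1$. This law $P^0$ does not depend on $b$. Under it, the conditional law of $x^*$ given $z$ is $N(g_b'z,\tau_b^2)$, where $g_b$ and $\tau_b^2$ are smooth in $b$. With parameter $\pm\theta$, the density of $z$ relative to $P^0$ is therefore $1\pm\theta f(z)$, where
\[
f(z)=e^{-\tau_b^2/2}\sin(g_b'z).
\]
Both $f$ and $\dot f=\partial f/\partial b$ are odd in $z$, with $|f|\le1$ and $|\dot f|\le C(1+|z|)$.

Consider a block of $n$ cells. Write $f_i=f(z_i)$, and let $L_\pm=\prod_i(1\pm\theta f_i)$ and $s_\pm=\partial_b\log L_\pm$. The likelihood score of the mixture is $\bar s=(L_+s_++L_-s_-)/(L_++L_-)$. Under the law with density $L_\pm$, the variable $s_\pm$ is a sum of $n$ independent centered terms of variance at most $C\theta^2$. So $\bar s$ has mean zero, and Jensen's inequality gives $\E\bar s^2\le Cn\theta^2$.

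When $n\theta^2\le1$, we use instead the identity
\[
\bar s=-\sum_i\frac{\theta^2f_i\dot f_i}{1-\theta^2f_i^2}+\tanh\Big(\sum_i\operatorname{artanh}(\theta f_i)\Big)\sum_i\frac{\theta\dot f_i}{1-\theta^2f_i^2}.
\]
Condition on the sign of the parameter. The first sum has $L^2$ norm at most $Cn\theta^2$. In each of the other two sums, the terms are i.i.d.\ odd functions of $z_i$, bounded by $C\theta(1+|z_i|)$. They have mean zero under $P^0$, and hence mean $O(\theta^2)$ under the density $1\pm\theta f$. Each of these sums therefore has $L^4$ norm at most $C(n\theta^2+\sqrt n\,\theta)\le C\sqrt n\,\theta$. Since $|\tanh x|\le|x|$, the Cauchy--Schwarz inequality gives $\E\bar s^2\le Cn^2\theta^4$.

The blocks are independent under $P_b$, so its Fisher information is at most
\[
C\sum_j\min(n_j\theta^2,n_j^2\theta^4)\le C\,\NN(\lambda).
\]

\textbf{Step 3:} Integrating the derivative of the density over $b\in[1,1+\Delta]$ shows that the total variation distance between $P_1$ and $P_{1+\Delta}$ is at most $C\Delta\sqrt{\NN(\lambda)}$. Choose $\Delta=c\min\{1,\NN(\lambda)^{-1/2}\}$, with $c=c(\alpha)\le1$ so small that this distance is at most $(1-\alpha)/2$.

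A valid confidence set contains $1+\Delta$ with $P_{1+\Delta}$-probability at least $1-\alpha$, and so with $P_1$-probability at least $(1-\alpha)/2$. Its risk under $P_1$ is at least $\Delta(1-\alpha)/2$. For an estimator, the losses at the two slopes sum to at least $\Delta$. The two risks therefore sum to at least $\Delta/2$. A supremum over $\mathcal P(\lambda)$ is at least the risk under either mixture. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:minimax}}

Combine Theorem \ref{thm:lower} with Theorem \ref{thm:upper}, taking $\lambda_*=\lambda$ and using $\ell\le1$. For the last statement, let $a_g=\lambda N_g$ and $\bar a=(\sum_ga_g^2)^{1/2}$. Since $\min(a_g,a_g^2)=a_g^2/\max(1,a_g)$ and $a_g\le\bar a$, we have $\min(\bar a,\bar a^2)\le\NN(\lambda)\le\bar a^2$. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

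Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20.

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.} 13.

Antoine, B. and Lavergne, P. (2014). Conditional moment models under semi-strong identification. \emph{J. Econometrics} 182.

Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. \emph{Econometric Theory} 37.

Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. \emph{Ann. Statist.} 15.

Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20.

Boot, T. and Juodis, A. (2023). Uniform inference in linear error-in-variables models: divide-and-conquer. Preprint.

Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73.

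Chiang, H. D., Sasaki, Y. and Wang, Y. (2023). Genuinely robust inference for clustered data. arXiv:2308.10138.

Creasy, M. A. (1956). Confidence limits for the gradient in the linear functional relationship. \emph{J. Roy. Statist. Soc. B} 18.

Dey, S., Basak, G. K. and Das, S. (2024). The elephant in the cluster: robust inference with dominant groups. arXiv:2408.13514.

Dufour, J.-M. and Jasiak, J. (2001). Finite sample limited information inference methods for structural equations and models with generated regressors. \emph{Internat. Econom. Rev.} 42.

Erickson, T. and Whited, T. M. (2002). Two-step GMM estimation of the errors-in-variables model using high-order moments. \emph{Econometric Theory} 18.

Geary, R. C. (1942). Inherent relations between random variables. \emph{Proc. Roy. Irish Acad. A} 47.

Gleser, L. J. and Hwang, J. T. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. \emph{Ann. Statist.} 15.

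Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

Kojevnikov, D. and Song, K. (2023). Some impossibility results for inference with cluster dependence with large clusters. arXiv:2109.03971.

Lewbel, A. (1997). Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R\&D. \emph{Econometrica} 65.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Rev. Econom. Stud.} 89.

Neyman, J. (1951). Existence of consistent estimates of the directional parameter in a linear structural relation between two variables. \emph{Ann. Math. Statist.} 22.

Neyman, J. and Scott, E. L. (1951). On certain methods of estimating the linear structural relation. \emph{Ann. Math. Statist.} 22.

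Nolan, D. and Pollard, D. (1987). $U$-processes: rates of convergence. \emph{Ann. Statist.} 15.

Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18.

Sherman, R. P. (1994). Maximal inequalities for degenerate $U$-processes with applications to optimization estimators. \emph{Ann. Statist.} 22.

Spiegelman, C. (1979). On estimating the slope of a straight line when both variables are subject to error. \emph{Ann. Statist.} 7.

Theil, H. (1950). A rank-invariant method of linear and polynomial regression analysis. \emph{Proc. Kon. Ned. Akad. Wetensch.} 53.

Wald, A. (1940). The fitting of straight lines if both variables are subject to error. \emph{Ann. Math. Statist.} 11.

Wolfowitz, J. (1952). Consistent estimators of the parameters of a linear structural relation. \emph{Skand. Aktuarietidskr.} 35.

Yomakou, A. M., Taamouti, A. and Tsyawo, E. S. (2026). Z-estimation under unignorably large clusters. arXiv:2611.10925.
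\par}

\end{document}
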